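# Cooperative Robust Estimation: Optimal Local Guarantees and Their Compatibility over Low-Noise Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a linear plant observed by a strongly connected network of filters that exchange state estimates over links with finite-energy disturbances. The plant is assumed detectable from the pooled measurements and through each link. We show that the best $H_\infty$ attenuation level that a causal filter network with finite error gains can give to one chosen node is the value of a semidefinite program. We then show when these individually optimal levels are compatible. If the link matrices are multiples of one matrix and the noise coefficient of each link is below a threshold, a single nonlinear filter network attains all of them to a prescribed tolerance. The threshold depends on the plant, the pooled sensors, the common link matrix, the tolerance and an upper bound on the levels. It does not otherwise depend on the size or topology of the network. No such threshold exists in general for linear filters. The constructions use a common clock and unrestricted bandwidth.

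## I. Introduction

Distributed observers allow a sensor network to reconstruct the state of a plant that no single sensor can detect. Their existence is well understood [1], [2], and many designs give an $H_\infty$ guarantee for the network as a whole [3]–[5]. Less is known about what can be promised to an individual node. Li and Sanfelice [6] optimize local gains within a class of linear observers. Zamani and Ugrinovskii [7] ask how the performance of each filter is related to that of the rest of the network when estimates travel over noisy links. They derive local guarantees from sufficient matrix inequalities, under an integral quadratic constraint on the neighbours' errors. Two questions remain. What is the best guarantee that a node can receive? Must the other nodes pay for it?

We address these questions in the model of [7], where a node transmits nothing but its own estimate. To tell its neighbours anything more, it must distort that estimate, and the distortion counts against its own guarantee. The problem therefore involves signalling, as in Witsenhausen's example [8]. Our guarantees refer to the total disturbance energy and impose no hypothesis on the neighbours' errors.

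Theorem 1 determines the optimal level $\gamma_i^*$ of node $i$ over all causal filter networks with finite error gains. It assumes strong connectivity, and detectability from the pooled measurements and through each link. Linear filters approach this level, but the construction sacrifices the accuracy of the other nodes.

The main result, Theorem 2, shows that this sacrifice is unnecessary when the link matrices are proportional and each link is sufficiently accurate. One filter network then attains $\gamma_i^*+\theta$ at every node. For a given plant, pooled sensor information, link matrix, tolerance $\theta$ and bound on the levels, the required link accuracy is the same for all networks. Noise accumulated along long paths may still be substantial, and the levels may differ considerably between nodes. Theorem 3 shows that this conclusion fails for linear filters, and fails for all filters without a restriction on the link noise. By contrast, linear strategies are optimal in the induced-norm version of Witsenhausen's example [9].

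A recent converse for all causal schemes [10] concerns a different criterion: the error decay exponent of an undisturbed plant over Gaussian channels at high signal-to-noise ratio. Our proofs draw on several earlier ideas. The auxiliary system below is related to the collective detectability model of [11]. The lower bound adapts the shifting argument from clock synchronization [12]. Charging communication effort to an adversary's expenditure comes from resource-competitive algorithms [13]. The reference filters are minimum-energy $H_\infty$ filters [14], [15] with the tracking penalty used in [4], [7].

*Notation.* $|\cdot|$ is the Euclidean or induced matrix norm, and a prime denotes transposition. The $\mathcal L_2$ norms on $[0,T]$, on a set $J$ and on the whole time domain are $\|\cdot\|_T$, $\|\cdot\|_J$ and $\|\cdot\|$. A symbol without its node or link index denotes the stacked vector.

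## II. Problem Formulation and Preliminaries

### A. The plant and the filter network

Consider the plant
$$\dot x=Ax+Bw,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
and a directed graph without self-loops on $N\ge2$ nodes. A link $(i,j)$ carries information from $j$ to $i$. Node $i$ produces an estimate $\hat x_i$ from
$$y_i=C_ix+v_i,\qquad c_{ij}=W_{ij}\hat x_j+\epsilon_{ij}. \tag{2}$$
This is the model of [7] with the noise coefficients absorbed into $C_i$ and $W_{ij}$. Let $C$ be the stack of the $C_i$, and put $d=(w,v,\epsilon)$ and $e_i=\hat x_i-x$. The following assumption holds throughout.

**Assumption 1.** The graph is strongly connected and $(A,C)$ is detectable. On each link, $W_{ij}\ne0$ and $(A,W_{ij})$ is detectable.

A *filter network* is a collection of deterministic causal maps $(y_i,(c_{ij})_j)\mapsto\hat x_i$ whose interconnection has a unique locally square-integrable solution for every $x_0$ and every locally square-integrable $d$. The maps may be nonlinear, time-varying and infinite-dimensional. They need only be defined on the inputs that occur.

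The network *attains the levels* $(\gamma_i)$ if, for some $\beta<\infty$,
$$\|e_i\|_T\le\gamma_i\|d\|_T+\beta|x_0|\qquad\text{for all }i,\ T,\ x_0,\ d. \tag{3}$$
It is *admissible* if it attains some finite levels. For the networks constructed below, causality reduces (3) to the case $d\in\mathcal L_2$, $T=\infty$.

The conditional guarantee of [7] involves only the node's own disturbances. An unconditional one cannot do so in general, because the other measurement disturbances can conceal a mode that is undetectable at node $i$.

### B. A collective representation of the errors

We use the auxiliary system
$$\dot f_k=Af_k-Bw\quad(k=1,\dots,N),\qquad\text{written as}\quad\dot f=\bar Af+\bar Bw. \tag{4}$$
Its output $\bar Cf$ consists of all $C_kf_k$ and all $W_{kj}(f_k-f_j)$. Let $H_if=f_i$.

The pair $(\bar A,\bar C)$ is detectable. Indeed, suppose $\bar Af=\lambda f$, $\operatorname{Re}\lambda\ge0$ and $\bar Cf=0$. Detectability through the links makes all $f_k$ equal, and detectability of $(A,C)$ makes them zero.

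### C. Signalling through the estimates

Fix $h\in(0,1]$ and put $t_m=mh$. On *block* $m$, the interval $[t_m,t_{m+1})$, use the root mean square (rms) norm. Let $\mathcal A$ be the span of the constants, the entries of $e^{A(t-t_m)}$ and their primitives. Divide the block into an infinite sequence of consecutive *slots*. Since $\mathcal A$ is finite-dimensional, each slot supports an infinite orthonormal family of scalar waveforms orthogonal to $\mathcal A$.

Our estimates consist of a part with entries in $\mathcal A$ and a signalling part $s_j$. To send a waveform over $(k,j)$, node $j$ multiplies it by a unit vector $\zeta$ with $|W_{kj}\zeta|=|W_{kj}|$ and adds it to $s_j$. The receiver projects $(W_{kj}\zeta)'c_{kj}/|W_{kj}|^2$ onto the closed span of that slot's waveforms. It obtains the transmitted waveform plus noise. If $\mu_{kj}$ is the rms norm of $\epsilon_{kj}$ on the block, then
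$$\sum_{\text{slots}}(\text{rms norm of the noise})^2\le\mu_{kj}^2/|W_{kj}|^2. \tag{5}$$

### D. The estimation problem

**Problem 1.** (i) Find the infimum $\gamma_i^*$ of the levels attained at node $i$ by admissible networks. (ii) Determine whether one network can approach all the $\gamma_i^*$ at once.

## III. The Optimal Local Performance Guarantee

For a matrix $H$, let $\Gamma(H)$ be the infimum of the $\gamma>0$ for which there is $Y=Y'>0$ with
$$\begin{bmatrix}\bar A'Y+Y\bar A-\bar C'\bar C+\gamma^{-2}H'H&Y\bar B\\ \bar B'Y&-I\end{bmatrix}<0. \tag{6}$$
This is a semidefinite program in $(Y,\gamma^{-2})$.

**Lemma 1.** *$\Gamma(H)$ is finite. It equals the infimum of the $\gamma$ for which there is $\beta$ such that all solutions of (4) satisfy*
$$\|Hf\|_T\le\gamma\|(w,\bar Cf)\|_T+\beta|f(0)|\qquad\text{for all }T. \tag{7}$$

*Proof.* Differentiating $f'Yf$ shows that (6) implies (7). Detectability gives (7) for some $\gamma$.

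Suppose (7) holds at a level below $\gamma_0$, while (6) is infeasible at some $\gamma>\gamma_0$. By separation (cf. [16]), there is a positive semidefinite matrix $\left[\begin{smallmatrix}X&U'\\U&V\end{smallmatrix}\right]\ne0$ with
$$Z:=\bar AX+X\bar A'+\bar BU+U'\bar B'\ge0,\qquad \operatorname{tr}H'HX\ge\gamma^2(\operatorname{tr}\bar C'\bar CX+\operatorname{tr}V).$$
Necessarily $X\neq0$. Write $U=\Phi X$, so that $V\ge\Phi X\Phi'$. Put $F=\bar A+\bar B\Phi$ and $G=H'H-\gamma_0^2(\bar C'\bar C+\Phi'\Phi)$.

Since $FX+XF'=Z\ge0$, we have $e^{Ft}Xe^{F't}\le X$ for $t\le0$. For $\alpha>0$, the matrix $\Sigma(t)=e^{Ft}(Z+\alpha X)e^{F't}$ therefore satisfies $\int_{-\infty}^0e^{\alpha t}\Sigma\,dt=X$. It is a sum of outer products of solutions of (4) with $w=\Phi f$. Squaring (7) gives
$$\int_{-T}^0\operatorname{tr}G\Sigma\,dt\le\beta_0\operatorname{tr}\Sigma(-T),$$
with $\beta_0$ independent of $T$ and $\alpha$. Integration against $\alpha e^{-\alpha T}dT$ yields $\operatorname{tr}GX\le\alpha\beta_0\operatorname{tr}X$. Hence $\operatorname{tr}GX\le0$.

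As $\gamma>\gamma_0$, this forces $\bar CX=0$ and $\Phi X=0$. Choose $K$ with $\bar A-K\bar C$ Hurwitz. Then $(\bar A-K\bar C)X+X(\bar A-K\bar C)'\ge0$, so $X=0$, a contradiction. ∎

**Lemma 2.** *If an admissible network satisfies $\|He\|_T\le\gamma\|d\|_T+\beta|x_0|$ for all $T,x_0,d$, then $\gamma\ge\Gamma(H)$.*

*Proof.* Let $\hat x_j^\zeta$ be the estimate at node $j$ in the run with $x_0=\zeta$ and $d=0$. By admissibility, $\|\hat x_j^\zeta-e^{At}\zeta\|=O(|\zeta|)$.

Given a solution $(f,w)$ of (4), put $\zeta_k=f_k(0)$. Run the plant from $x_0=0$ with input $w$, so that $f_k=e^{At}\zeta_k-x$. Choose
$$v_k=C_kf_k,\qquad \epsilon_{kj}=W_{kj}\big(\hat x_j^{\zeta_k}-\hat x_j^{\zeta_j}\big).$$
If each node $j$ outputs $\hat x_j^{\zeta_j}$, then each node $k$ receives exactly its data from the undisturbed run started at $\zeta_k$. These outputs therefore solve the loop equations, and by uniqueness they are the actual outputs.

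Both $\|e-f\|$ and $\|(v,\epsilon)-\bar Cf\|$ are $O(|f(0)|)$. Thus (7) holds, and Lemma 1 applies. ∎

**Theorem 1.** *Under Assumption 1, $\gamma_i^*=\Gamma(H_i)$ for every node $i$. Each larger level at node $i$ is attained by an admissible network of linear periodically time-varying filters.*

*Proof.* Lemma 2 gives $\gamma_i^*\ge\Gamma(H_i)$. Conversely, let $(Y,\gamma)$ satisfy (6) with $H=H_i$, and put $K=Y^{-1}\bar C'$.

Node $k$ runs $\dot z_k=Az_k+u_k$, $z_k(0)=0$. On block $m$ it outputs $\hat x_k=e^{A(t-t_m)}z_k(t_m)+s_k$. Choose a spanning tree directed away from $i$. A node $k\ne i$ with parent $j$ uses $u_k=L_k(c_{kj}-W_{kj}z_k)$, where $A-L_kW_{kj}$ is Hurwitz.

Put $f_k=z_k-x$. The residuals $C_kz_k-y_k$ and $W_{kj}z_k-c_{kj}$ form the vector $r=\bar Cf-(v,\epsilon)-p$, where the only nonzero components of $p$ are $p_{kj}=W_{kj}(\hat x_j-z_j)$. Define
$$\dot{\hat f}=(\bar A-K\bar C)\hat f+Kr+u,\qquad \hat f(0)=0.$$
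By linearity, $\hat f=\sum_k\hat f^{(k)}$, where node $k$ computes $\hat f^{(k)}$ from its own components of $r$ and $u$.

During block $m$, the vectors $H_i\hat f^{(k)}(t_m)$ are summed along a tree directed towards $i$. Each coordinate of a partial sum, multiplied by $\ell$, is sent as the coefficient of a waveform. Node $i$ does not signal. On block $m+1$ it sets $u_i$ equal to $-g$ times the received sum, where $g\ge2|A|+1$. On block $0$ it uses $u_i=0$. Writing $u_i=-g(\hat f_i+\delta)$ and $\tilde f=f-\hat f$, we obtain
$$\begin{aligned}\dot{\tilde f}&=(\bar A-K\bar C)\tilde f+\bar Bw+K\big((v,\epsilon)+p\big),\\ \dot{\hat f}_i&=(A-gI)\hat f_i-g\delta+H_iK\big(\bar C\tilde f-(v,\epsilon)-p\big).\end{aligned}$$
By (6) and completion of squares, the first system is stable and has gain at most $\gamma$ from $d$ to $\tilde f_i$. These two systems, followed by the $f_k$ down the tree and then the $\hat f^{(k)}$, form a stable cascade with inputs $d,p,\delta$.

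Let $T$ be a multiple of $h$ and $\mathcal D=\|d\|_T+|x_0|$. Let $\mathcal N$ be the sum of the norms on $[0,T]$ of $u$, $s$ and all $\dot{\hat f}^{(k)}$. In this proof $\kappa$ is independent of $g,\ell,h$, and $\bar\kappa$ is independent of $h$. The delay is at most $2h$, so (5) gives
$$\|\delta\|_T\le\kappa(h\mathcal N+\mathcal D/\ell).$$
Also $\|\hat x_k-s_k-z_k\|_T\le\kappa h\mathcal N$. Since $s_k$ has zero mean on each block, its primitive has norm at most $h\mathcal N$. Integration by parts shows that $p$ contributes at most $\bar\kappa h\mathcal N$ to the states of the cascade.

All these states thus have norm at most $\bar\kappa(\mathcal D+h\mathcal N)$. The same bound follows in turn for $s$, $p$, $u$ and $\dot{\hat f}^{(k)}$. For small $h$ this gives $\mathcal N\le\bar\kappa\mathcal D$, so the network is admissible. Finally, $f_i=\tilde f_i+\hat f_i$ gives
$$\|e_i\|_T\le\gamma\|d\|_T+\kappa|x_0|+(\kappa/g+\kappa/\ell+\bar\kappa h)\mathcal D.$$
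Choose $g,\ell$ large and then $h$ small. ∎

Let $\gamma_c$ be the value of (6) for a single node holding all the measurements. Restricting (7) to $f_1=\dots=f_N$ shows that $\gamma_i^*\ge\gamma_c$. Equality holds if $A$ is Hurwitz, since the differences $f_j-f_k$ then decay exponentially.

Lemma 2 also bounds global criteria. Suppose $W_{kj}=I/\sigma$ and $He$ lists the disagreements $e_k-e_j$ on the links. If some $(A,C_k)$ is undetectable, testing (6) on an undetectable eigenvector placed at node $k$ gives $\Gamma(H)\ge\sigma$. This bound does not involve $B$. The example in [7] has $\sigma=0.5$ and reports undetectable nodes, so its computed consensus value $\gamma^2=0.2500$ meets the bound.

## IV. Design of an Estimator with Simultaneous Guarantees

Throughout this section,
$$W_{kj}=W/\sigma_{kj},\qquad |W|=1,\qquad 0<\sigma_{kj}\le\sigma_0,\qquad \gamma_k^*\le\bar\gamma. \tag{8}$$
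The constant $\kappa$ may change from line to line. It depends only on $A,B,W,C'C,\bar\gamma$ and, from Section IV-B on, a tolerance $\theta$. Note that $\sum_k|C_k|^2\le\operatorname{tr}C'C$.

Regard each link as an undirected resistor of resistance $\sigma_{kj}^2$, and let $R_{jk}$ be the effective resistance between $j$ and $k$. For vectors $f_k$ attached to the nodes, put
$$|f|_\infty=\max_k|f_k|,\qquad(\nabla f)_{kj}=\frac{f_k-f_j}{\sigma_{kj}},\qquad\operatorname{Lip}f=\max_{j\ne k}\frac{|f_j-f_k|}{\sqrt{R_{jk}}}.$$
Then $\operatorname{Lip}f\le|\nabla f|$. For solutions of (4), detectability of $(A,W)$ gives $\|f_j-f_k\|_T\le\kappa\sqrt{R_{jk}}\,\|\bar Cf\|_T+\kappa|f(0)|$. Lemma 1 and Theorem 1 therefore imply
$$|\gamma_j^*-\gamma_k^*|\le\kappa\sqrt{R_{jk}}. \tag{9}$$

### A. Two estimates that are uniform over networks

The first estimate extends (7) to perturbations that are small at each node, however large their gradients may be.

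**Lemma 3.** *For each $\theta>0$ there is $\kappa_\theta$, depending only on $\theta,A,B,W,C'C,\bar\gamma$, with the following property. Let $f,p,\psi,w\in\mathcal L_2(-\infty,t]$ satisfy $\dot f_k=Af_k-Bw+p_k$. Put*
$$E^2=\|w\|^2+\sum_k\|C_kf_k\|^2+\|W\nabla(f+\psi)\|^2,\qquad P=\max_k(\|p_k\|+\|\psi_k\|).$$
*Then $\|f_i\|\le(\gamma_i^*+\theta)E+\kappa_\theta P$ for every $i$.*

*Proof.* If $A$ is Hurwitz, subtract from $f_k$ the causal response to $p_k$, which has norm at most $\kappa P$. The remainder $f^0$ is the same at all nodes. By (6), $\|f^0\|\le\gamma_i^*\|(w,Cf^0)\|$, and the claim follows.

Otherwise let $\zeta$ be a unit eigenvector of $A$ whose eigenvalue has nonnegative real part. Fix $i$. Put $\pi_k=|C_k|^2$ for $k\ne i$ and $\pi_i=|C_i|^2+1$. Define $|\varphi|_\pi^2=\sum_k\pi_k|\varphi_k|^2$, with associated signal seminorm $\|\cdot\|_\pi$, and $\mathcal E(\varphi)=|\nabla\varphi|^2+|\varphi|_\pi^2$. Testing the upper left block of (6), with $H=H_k$, on $\varphi\otimes\zeta$ gives
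$$\varphi_k^2\le\bar\gamma^2\mathcal E(\varphi)\qquad(\varphi\in\mathbb R^N).$$

Choose an $\mathcal E$-orthonormal basis $(\varphi^l)$ that is also orthogonal for $|\cdot|_\pi$, with $\varphi^0$ constant. The numbers $\lambda_l=|\varphi^l|_\pi^2$ satisfy $\lambda_0=1$ and
$$\sum_l\lambda_l=\sum_k\pi_k\sum_l(\varphi_k^l)^2\le\kappa.$$
Fix $\delta\in(0,1/2)$, and let $\Pi$ retain the components with $\lambda_l\ge\delta^2$. There are at most $\kappa/\delta^2$ of them. Both $\Pi$ and $I-\Pi$ are contractions for $|\cdot|_\pi$ and $|\nabla\cdot|$. On the range of $\Pi$ we have $|\nabla\varphi|\le|\varphi|_\pi/\delta$. On its kernel, $|\varphi|_\pi\le2\delta|\nabla\varphi|$.

The equation for $(I-\Pi)f$ does not contain $w$. Detectability of $(A,W)$ therefore gives
$$\|(I-\Pi)f\|_\pi\le\kappa\big(\|W(I-\Pi)f\|_\pi+P\big)\le\kappa(\delta E+P).$$
It follows that
$$\|f_i-(\Pi f)_i\|\le\kappa(\delta E+P),\qquad\|(w,\bar C\Pi f)\|\le E+\kappa(\delta E+P/\delta). \tag{10}$$

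Rescale $\varphi^0$ to equal $1$, and let $b$ be the coefficient vector of $\Pi f$. Then $|b|\le|f|_\pi/\delta$ and
$$\dot b=\hat Ab+\hat Bw+\hat p,\qquad\|\hat p\|\le\kappa P/\delta.$$
Here $\hat A=I\otimes A$, and $\hat B$ has first block $-B$ and all other blocks zero. For fixed $\delta$, only finitely many pairs $(\hat A,\hat B)$ occur, whatever the network.

Let $G$ be the matrix of the quadratic form $|(\Pi f)_i|^2-(\gamma_i^*)^2|(w,\bar C\Pi f)|^2$ in $(b,w)$. Then $|G|\le\kappa$. For $\Sigma=\left[\begin{smallmatrix}X&U'\\U&V\end{smallmatrix}\right]\ge0$, put
$$\mathcal M(\Sigma)=\hat AX+X\hat A'+\hat BU+U'\hat B'.$$
Restricting (6) to the range of $\Pi$ and taking its trace against $\Sigma$ shows that $\mathcal M(\Sigma)\ge0$ implies $\operatorname{tr}G\Sigma\le0$.

By compactness there is $\varrho>0$, independent of the network, with the following property. Every $\Sigma\ge0$ of trace one with $\mathcal M(\Sigma)\ge-\varrho I$ is within $\delta^4$, in trace norm, of a positive semidefinite matrix on which $\mathcal M\ge0$.

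Apply this to the Gram matrix $\Sigma=\int(b,w)(b,w)'\,ds$, for which $\mathcal M(\Sigma)\ge-2\|b\|\|\hat p\|I$. Either $\operatorname{tr}G\Sigma\le\kappa\delta^4\operatorname{tr}\Sigma$, or $\operatorname{tr}\Sigma\le4\|\hat p\|^2/\varrho^2$. In both cases (10) gives
$$\|f_i\|\le(\gamma_i^*+\kappa\delta)E+\kappa\delta\max_k\|f_k\|+\kappa_\delta P.$$
For small $\delta$, maximizing over $i$ bounds $\max_k\|f_k\|$ by $\kappa E+2\kappa_\delta P$. Substitute this bound and choose $\delta$ small enough. ∎

**Lemma 4.** *Given vectors $q_k$ and a nonempty set $\mathbf U$ of nodes, there is $\hat q$ agreeing with $q$ on $\mathbf U$ such that $|\hat q|_\infty\le|q|_\infty$ and $|\nabla\hat q|^2\le|\mathbf U|(\operatorname{Lip}q)^2$.*

*Proof.* Take the harmonic extension of $q|_{\mathbf U}$. Its values are convex combinations of the values on $\mathbf U$. By Kron reduction [17], $|\nabla\hat q|^2=\sum_{\{j,k\}\subset\mathbf U}g_{jk}|q_j-q_k|^2$, where the conductances $g_{jk}\ge0$ define a connected network on $\mathbf U$ with the same effective resistances. Foster's theorem [18] states that $\sum g_{jk}R_{jk}=|\mathbf U|-1$. ∎

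### B. The local filters

Fix $\theta>0$. We may assume $BB'>0$ at a cost of $2\theta$ in the levels. To see this, replace $B$ by $[B\ \ (\theta/\kappa_\theta)I]$. Extend a solution of the enlarged system (4) to negative times by $\max(1+t,0)f(0)$, and include the extra input in $p_k$. Lemma 3 gives (7) at level $\gamma_i^*+2\theta$. Any filter network for the enlarged plant also serves the original one. We keep the same notation for the enlarged plant.

For $\gamma>\gamma_c$, the strict inequality associated with
$$A'Y+YA+YBB'Y-C'C+\gamma^{-2}I=0 \tag{11}$$
has a positive definite solution. Since $(A,B)$ is controllable, (11) has a solution $Y_\gamma>0$ with $-(A+BB'Y_\gamma)$ Hurwitz [19, Ch. 13]. It is smooth in $\gamma$ by the implicit function theorem. Put
$$\gamma_k=\gamma_k^*+\theta,\qquad Q_k=Y_{\gamma_k}^{-1},\qquad F_k=A-Q_k(C'C-\gamma_k^{-2}I).$$
By (11), $F_k$ is similar to $-(A+BB'Y_{\gamma_k})'$, and $Y_{\gamma_k}$ is a strict Lyapunov matrix for $A-Q_kC'C$. The $\gamma_k$ lie in a fixed compact subinterval of $(\gamma_c,\infty)$. Both families are therefore uniformly stable, and $Q_k$ is Lipschitz in $\gamma_k$.

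Let $g=|A|+1$, and choose $L$ with $A-LW$ Hurwitz. Fix $\alpha\in(0,1/2]$ such that $\alpha\kappa_\theta\le1/2$ and $|e^{Ft}|\le\kappa e^{-2\alpha t}$ for $F=F_k$, $A-Q_kC'C$, $A-gI$ and $A-LW$. Define
$$\langle p\rangle(t)=\Big(\int_{-\infty}^te^{-2\alpha(t-s)}|p(s)|^2ds\Big)^{1/2}.$$
Then $\|\langle p\rangle\|\le\kappa\|p\|$. For each of these matrices $F$, the Cauchy–Schwarz and Young inequalities give
$$\dot b=Fb+p,\quad b\text{ initially zero}\quad\Longrightarrow\quad|b|+\langle b\rangle\le\kappa\langle p\rangle. \tag{12}$$

The design has parameters $M\in(0,1]$ and $\Lambda\ge1$. A *command* is a pair $\omega=(u,q)\in\mathbb R^{nN}\times\mathbb R^{nN}$, with norm
$$|\omega|_*=|u|_\infty+|q|_\infty+M(|\nabla u|+\operatorname{Lip}q).$$
Node 1 issues one command for each block. Node $k$ holds a possibly corrupted copy $\omega^k=(u^k,q^k)$ and runs
$$\dot z_k=Az_k+\tilde u_k,\qquad\tilde u_k=u_k^k,\qquad\hat x_k=z_k+q_k^k+s_k. \tag{13}$$
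All filter states and commands start at zero.

The ideal command $\omega^\circ$ is defined by the reference filters
$$\begin{gathered}\dot{\check x}_k=A\check x_k+Q_k\big(C'(y-C\check x_k)-\gamma_k^{-2}(z_k+q_k-\check x_k)\big),\\ u_k^\circ=g(\check x_1-z_k),\qquad q_k^\circ=\check x_k-z_k.\end{gathered} \tag{14}$$
By linearity, $\omega^\circ$ is a sum of $N$ terms, one computable at each node. The term driven by $q$ is assigned to node 1.

Let $\mathsf P$ be the blockwise orthogonal projection onto $\mathcal A$, and $\bar\epsilon=\mathsf P\epsilon$. At the end of each block, node $k$ knows the residuals
$$r_k=C_kz_k-y_k,\qquad r_{kj}=W_{kj}(z_k+q_j^k)-\mathsf Pc_{kj}=W(\nabla z+\xi)_{kj}-\bar\epsilon_{kj}, \tag{15}$$
where $\xi_{kj}=(q_j^k-q_j^j)/\sigma_{kj}$. Define the *activity* $a\ge0$ by
$$a^2=\langle r\rangle^2+\langle|\omega|_*\rangle^2.$$
Then $a(t_m)^2$ is a sum of $N$ nonnegative terms, one known at each node.

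The activity sets the strength of the signalling. When it is high, disrupting a command requires much disturbance energy. When it is low, the $z_k$ have nearly followed the free plant dynamics, so Lemma 3 applies.

### C. The communication protocol

A *code* is a countable set of messages with positive weights, together with a null message of weight zero. Each non-null message has its own waveform and is sent with amplitude equal to its weight. Silence represents the null message.

The receiver decodes a non-null message if the received waveform lies at distance less than half that message's weight from its codeword. Otherwise it decodes null. These decoding regions are disjoint. The *weight of a decoding error* is the larger of the sent and decoded weights, and it is at most twice the norm of the noise. By (5),
$$\sum_{\text{errors in a block}}(\text{weight})^2/\sigma_{kj}^2\le4\mu^2, \tag{16}$$
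where $(k,j)$ is the link of the error and $\mu$ is the rms norm of $\epsilon$ on that block.

During block $m$, four phases produce the command for block $m+1$. The first three use spanning trees rooted at node 1, with one slot per node in each phase.

1. Each node rounds its term of $a(t_m)^2$ up to a rational number, within a factor of two. These numbers are summed towards node 1. A number $b$ is sent with weight $M^2\sqrt b$. Call the result $\rho^2$.

2. The number $\rho^2$ is passed to all nodes with the same code.

3. The terms of $\omega^\circ(t_m)$ are summed towards node 1. Each node uses its own copy of $\rho$ and stays silent if that copy is zero. Otherwise it rounds its term to a rational vector within $h\rho/N$ in $|\cdot|_*$. It sends the pair consisting of $\rho^2$ and the partial sum, with weight $M^2\rho$. Null is read as zero. Node 1 takes the final sum as $\omega$ if its norm is at most $\Lambda^2\rho$, and takes $\omega=0$ otherwise.

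4. The command is flooded over all links in the remaining slots, as follows.

The flooding messages, called *states*, are the rational commands and symbols $\top_b$, $b\in2^{\mathbb Z}$. The zero command is null. The weight of any other command is $M$ times its norm, rounded up to a power of two. The symbol $\top_b$ has weight $b$ and acts as the zero command. Order the states by weight, with $\top_b$ above the commands of weight $b$. The supremum of a finite set is its unique heaviest element, or $\top_b$ if there is a tie at the largest weight $b$.

Node 1 starts in state $\omega$ and the others in state zero. In each slot, a node sends its state unless it has sent it before. For each incoming link it keeps a *record*, the supremum of everything decoded on that link in this phase. After each slot it replaces its state by the supremum of its state and its records. If its state has been unchanged for $N+1$ slots and some record differs from it, the node *escalates* from weight $b$ to $\top_{2b}$. Its final state determines $\omega^k$.

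We regard the values $\mu$ and $\rho$ from block $m$ as functions of time on block $m+1$. In particular, $\|\mu\|\le\|\epsilon\|$.

**Lemma 5.** *Each node changes state only finitely often in a block. If $\sigma_0\le M$, the following hold on block $m+1$, with an absolute constant $\kappa_0\ge1$ and $\eta=\kappa_0\sigma_0/M^2$.*

*(a) We have $a(t_m)-\eta\mu\le\rho\le2a(t_m)+\eta\mu$. If $\rho>\eta\mu$, the sum obtained in phase 3 is within $h\rho$ of $\omega^\circ(t_m)$.*

*(b) We have $|\omega^k-\omega|_*\le\eta\mu$ for every $k$, and $M(|\nabla(\tilde u-u)|+|\xi|)\le\kappa_0\mu$.*

*(c) There is $\psi$ with $|\psi|_\infty+|\xi-\nabla\psi|\le\eta\mu$.*

*(d) The rms norm of each $s_k$ on block $m$ is at most $\kappa\big(M^2a(t_m)+M|\omega|_*+\sigma_0\mu\big)$.*

*Proof.* By (16), errors change any partial sum in phase 1 by at most $4\sigma_0^2\mu^2/M^4$ in total. Call a message *heavy* if its weight exceeds $2\sigma_0\mu$. Heavy messages are always decoded correctly and never result from an error. These facts prove (a), and they bound the signalling in phases 1–3 as required in (d).

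Suppose a node enters a heavy state in phase 4. Within $N$ slots, every node has sent a state at least as large, and these transmissions are decoded correctly. If the first node's state has not changed, all its records then equal that state. Thus heavy states never escalate.

By induction, every state other than $\omega$ has weight at most $4\sigma_0\mu$. The states of a node increase strictly, with at most two of each weight. This proves finiteness, and summing a geometric series completes (d). At the end, all records of a node equal its state.

If $\omega$ has weight above $4\sigma_0\mu$, all nodes end in $\omega$, and (b) and (c) hold with $\psi=0$. Otherwise $\omega$ and all its copies have norm at most $4\sigma_0\mu/M$. This gives the first part of (b), and also $M|\nabla u|\le4\mu$.

Call a link *mixed* if its endpoints have different final states, and let $b_{kj}$ be the larger of their weights. Every mixed link has suffered an error of weight at least $b_{kj}$. Otherwise the messages of that weight sent and decoded on the link would coincide, and their supremum would be both the final state of $j$ and the record at $k$. Hence
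$$\sum_{\text{mixed}}b_{kj}^2/\sigma_{kj}^2\le4\mu^2. \tag{17}$$

On a mixed link, $|\xi_{kj}|$ and $|(\nabla\tilde u)_{kj}|$ are at most $2b_{kj}/(M\sigma_{kj})$. On the other links, $\xi_{kj}=0$ and $\nabla\tilde u$ agrees with the gradient of one final command. Each nonzero final command other than $\omega$ originated in a separate decoding error. By (16), the squared weights of the distinct final commands sum to at most $20\sigma_0^2\mu^2$. The unmixed links therefore contribute at most $20\sigma_0^2\mu^2/M^4$ to $|\nabla\tilde u|^2$. With (17), this proves (b).

For (c), take $\psi=0$ if no link is mixed. Otherwise associate with each final state the set $\mathbf U$ of both endpoints of all mixed links that touch a node in that state. Apply Lemma 4 to $\mathbf U$ and the $q$-part of that state. Write $\hat q^k$ for the extension belonging to the state of node $k$, and put $\psi_k=\hat q_k^k$. On every link,
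$$\xi_{kj}=(\hat q_j^k-\hat q_j^j)/\sigma_{kj}=(\nabla\psi)_{kj}-(\nabla\hat q^k)_{kj}.$$
Each mixed link contributes two nodes to each of two sets $\mathbf U$. Summing the bound of Lemma 4 over the distinct final states gives
$$|\xi-\nabla\psi|^2\le4M^{-4}\sum_{\text{mixed}}b_{kj}^2\le16\sigma_0^2\mu^2/M^4.$$
Also $|\psi|_\infty\le4\sigma_0\mu/M$. ∎

The outputs in each slot depend only on earlier data and have finite energy on each block. The construction is therefore a filter network in the sense of Section II.

### D. Performance of the network

From now on $\sigma_0=M^2/(\kappa_0\Lambda^3)$, so that $\eta=\Lambda^{-3}$.

Since $BB'>0$, the state $x_0$ can be reached from rest by an input on $[-1,0]$. On that interval take $v=-Cx$ and $\epsilon=0$. The filters then see zero data and remain at rest, while $\|d\|$ increases by at most $\kappa|x_0|$. It thus suffices to bound $\|e_i\|$ by a multiple of $\|d\|$ for runs on $\mathbb R$ that vanish before time $-1$. Put
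$$f_k=z_k-x,\qquad\check e_k=\check x_k-x,\qquad\Delta=|\omega-\omega^\circ|_*,\qquad D=\langle(w,v,\bar\epsilon,\mu)\rangle,$$
$$S=|f|_\infty+|\check e|_\infty+M(|\nabla f|+\operatorname{Lip}\check e).$$
Then $|\omega^\circ|_*\le\kappa S$ and $\|D\|\le\kappa\|d\|$.

**Lemma 6.** *At all times, $S\le\kappa(a+D)$ and $S\le\kappa(\langle\Delta\rangle+D)$.*

*Proof.* Apply Lemma 3 to $f$, $w$ and $\psi$ multiplied by $e^{\alpha(s-t)}$, with perturbation $p_k=e^{\alpha(s-t)}(\tilde u_k+\alpha f_k)$. By (15) and Lemma 5,
$$\max_k\langle f_k\rangle\le\kappa(a+D)+\alpha\kappa_\theta\max_k\langle f_k\rangle.$$
The last term can be absorbed. Now apply (12) to
$$\dot f_k=(A-gI)f_k+gf_k-Bw+\tilde u_k,\qquad\nabla\dot f=(A-LW)\nabla f+LW\nabla f+\nabla\tilde u.$$
With (15) and Lemma 5(b), this bounds $|f|_\infty$, $M|\nabla f|$ and $M\langle\nabla f\rangle$ by $\kappa(a+D)$.

The reference error has two representations:
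$$\begin{aligned}\dot{\check e}_k&=F_k\check e_k-Bw+Q_kC'v-\gamma_k^{-2}Q_k(f_k+q_k)\\&=(A-Q_kC'C)\check e_k-Bw+Q_kC'v-\gamma_k^{-2}Q_k(q_k-q_k^\circ).\end{aligned} \tag{18}$$
The first gives $|\check e_k|+\langle\check e_k\rangle\le\kappa(a+D)$. By (9), the coefficients at nodes $j$ and $k$ differ by at most $\kappa\sqrt{R_{jk}}$. So $\check e_k-\check e_j$ obeys an equation with matrix $F_k$ and input bounded by
$$\kappa\sqrt{R_{jk}}\,\big(|\check e_j|+|v|+|f_j+q_j|+\operatorname{Lip}(f+q)\big).$$
Another use of (12) gives $M\operatorname{Lip}\check e\le\kappa(a+D)$. This proves the first claim.

The same argument with the second representation bounds $|\check e_k|$, $\langle\check e_k\rangle$ and $M\operatorname{Lip}\check e$ by $\kappa(\langle\Delta\rangle+D)$. To finish, apply (12) and Lemma 5(b) to
$$\dot f_k=(A-gI)f_k+g\check e_1-Bw+(\tilde u_k-u_k^\circ)$$
and to the gradient of this equation. ∎

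We can now answer the second part of Problem 1.

**Theorem 2.** *Fix $A$, $B$, a matrix $W$ with $|W|=1$, the pooled matrix $C'C=\sum_iC_i'C_i$, a bound $\bar\gamma$ and a tolerance $\theta>0$. There is $\sigma_0>0$, depending only on these data, with the following property. For every number of nodes, every graph and every choice of sensors with this pooled matrix, if Assumption 1 and (8) hold, then one filter network attains the levels*
$$\gamma_i^*+\theta,\qquad i=1,\dots,N,$$
*simultaneously.*

*Proof.* We show that the network above attains $\gamma_i+\theta$. For the original plant this is at most $\gamma_i^*+4\theta$, which suffices since $\theta$ is arbitrary.

*Step 1: accuracy of the commands.* Call $t_m$ *quiet* if $D(t_m)>\Lambda a(t_m)$.

If $t_m$ is not quiet, Lemmas 5 and 6 give $|\omega^\circ(t_m)|_*\le\kappa\Lambda(\rho+\eta\mu)$. Take $\Lambda\ge2\kappa+1$ for this $\kappa$. If $\rho>\eta\mu$, the sum in phase 3 is accurate and is accepted. If $\rho\le\eta\mu$, both $\omega$ and $\omega^\circ(t_m)$ have norm at most $\mu/\Lambda$. In either case, on block $m+1$,
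$$|\omega-\omega^\circ(t_m)|_*\le h\rho+2\mu/\Lambda. \tag{19}$$
If $t_m$ is quiet, either (19) holds or $|\omega|_*\le\mu/\Lambda$. Moreover, $|\omega^\circ(t_m)|_*\le\kappa D(t_m)$.

Let $\mathcal Q$ be the union of the blocks $m+1$ with $t_m$ quiet. On block $m+1$, put $\Delta_h=h\rho+|\omega^\circ-\omega^\circ(t_m)|_*$. We have shown that
$$\Delta\le\Delta_h+2\mu/\Lambda+\kappa D(t_m),\qquad|q_i-q_i^\circ|\le\Delta_h+2\mu/\Lambda+\mathbf 1_{\mathcal Q}|q_i^\circ|. \tag{20}$$

*Step 2: finite gains.* Take norms up to an arbitrary sampling instant. Lemmas 5 and 6 and (15) give
$$\|S\|+\big\||\omega|_*\big\|+M\|a\|\le\kappa(\|\Delta\|+\|d\|).$$
The differential equations for $f$ and $\check e$ then give $\||\dot\omega^\circ|_*\|\le\bar\kappa(\|\Delta\|+\|d\|)$, with $\bar\kappa$ independent of $h$ and of the horizon.

Neither $a$ nor $D$ decays faster than $e^{-\alpha t}$. Their sampled and delayed versions therefore have norms at most $\kappa\|a\|$ and $\kappa\|D\|$. Hence $\|\Delta_h\|\le h\bar\kappa(\|\Delta\|+\|d\|)$. For small $h$, (20) yields
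$$\|\Delta\|+\|S\|+\big\||\omega|_*\big\|+M\|a\|\le\kappa\|d\|,\qquad\|\Delta_h\|+h\big\||\dot\omega^\circ|_*\big\|\le\|d\|/\Lambda. \tag{21}$$
These bounds are uniform in the horizon, so they hold on $\mathbb R$. Fix a node $i$ and put $\bar x=z_i+q_i$. By Lemma 5(b) and (d),
$$\|\hat x_i-\bar x\|\le(\kappa M+\eta)\|d\|. \tag{22}$$

*Step 3: an energy identity.* Write $\gamma=\gamma_i$, $Y=Y_{\gamma_i}$, $\nu=y-C\check x_i$ and $\phi=\bar x-\check x_i=q_i-q_i^\circ$. By (21), $\|\nu\|+\|\phi\|\le\kappa\|d\|$.

Let $\dot x^\bullet=Ax^\bullet+Bw^\bullet$ be any plant trajectory, and put $\tilde x=\check x_i-x^\bullet$. Equations (11) and (14) give
$$\begin{aligned}\frac d{dt}\tilde x'Y\tilde x={}&|w^\bullet|^2+|y-Cx^\bullet|^2-\gamma^{-2}|\bar x-x^\bullet|^2\\&+\gamma^{-2}|\phi|^2-|\nu|^2-|w^\bullet+B'Y\tilde x|^2.\end{aligned} \tag{23}$$
For the true trajectory this implies
$$\|\bar x-x\|^2\le\gamma^2(\|w\|^2+\|v\|^2)+\|\phi\|^2-\gamma^2\|\nu\|^2. \tag{24}$$
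It remains to bound $\|\phi\|^2-\gamma^2\|\nu\|^2$ by approximately $\gamma^2\|\epsilon\|^2$.

*Step 4: the quiet intervals.* Fix $T_0\ge2$ and assume $\tau:=1/T_0+e^{T_0}/\Lambda\le1$. Consider any finite set of quiet instants. Let $\mathcal I$ be the union of the corresponding intervals $[t_{m-1}-T_0,t_m]$. Then
$$\|r\|_{\mathcal I}+\big\||\omega|_*\big\|_{\mathcal I}\le\kappa\tau\|d\|. \tag{25}$$
To see this, take the last chosen instant $t_m$ in each unit interval $[l,l+1)$. All intervals arising from that unit interval lie in $[t_m-T_0-2,t_m]$. There the integral of $|r|^2+|\omega|_*^2$ is at most
$$\kappa e^{2T_0}a(t_m)^2\le\kappa e^{2T_0}\Lambda^{-2}\int_{l+1}^{l+2}D^2dt.$$
Summing over $l$ proves (25).

On each component $J$ of $\mathcal I$, let $\chi$ rise linearly from zero to one during the first $T_0$ time units and then remain one. Put $\chi=0$ outside $\mathcal I$. On $J$, solve
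$$\dot{\tilde x}=(A+BB'Y)\tilde x+Q_i(C'\nu-\gamma^{-2}\phi)$$
backwards from zero at the right endpoint. This equation is stable in reverse time, so $\|\tilde x\|_J\le\kappa\|(\nu,\phi)\|_J$. The function $x^\bullet=\check x_i-\tilde x$ is a plant trajectory with input $w^\bullet=-B'Y\tilde x$.

Multiply (23) by $\chi^2$ and integrate over $J$. The left side is nonpositive, because $\chi$ increases from zero and $\tilde x$ vanishes at the right endpoint. Thus
$$\|\chi\phi\|_J^2-\gamma^2\|\nu\|_J^2\le\|\chi(\bar x-x^\bullet)\|_J^2-\gamma^2\|\chi(w^\bullet,y-Cx^\bullet)\|_J^2. \tag{26}$$

Apply Lemma 3 to $\chi(z_k-x^\bullet)$, $\chi w^\bullet$ and $\chi\psi$, extended by zero to the left of $J$. The perturbation is $p_k=\chi\tilde u_k+\dot\chi(f_k-\check e_i+\tilde x)$. By (15),
$$C_k(z_k-x^\bullet)=y_k-C_kx^\bullet+r_k,\qquad W\nabla(z+\psi)_{kj}=\bar\epsilon_{kj}+r_{kj}-W(\xi-\nabla\psi)_{kj}.$$
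Lemma 5 now gives $\|\chi(\bar x-x^\bullet)\|_J\le\gamma E_J+\delta_J$, where
$$\begin{aligned}E_J^2&=\|\chi(w^\bullet,y-Cx^\bullet)\|_J^2+\|\bar\epsilon\|_J^2,\\ \delta_J&=\kappa\Big(\|r\|_J+\big\||\omega|_*\big\|_J+\eta\|\mu\|_J+T_0^{-1}\|(S,\tilde x)\|_J\Big).\end{aligned}$$
Since $y-Cx^\bullet=\nu+C\tilde x$, we have $\sum_JE_J^2\le\kappa\|d\|^2$. By (21) and (25), $\sum_J\delta_J^2\le\kappa\tau^2\|d\|^2$. Summing (26) yields
$$\|\chi\phi\|^2\le\gamma^2(\|\nu\|^2+\|\epsilon\|^2)+\kappa\tau\|d\|^2. \tag{27}$$

*Step 5: conclusion.* Shifting the chosen blocks of $\mathcal Q$ back by $2h$ places them in $\{\chi=1\}$. By (21) and (25), the norm of $q_i^\circ=q_i-\phi$ on the chosen blocks is at most
$$\|\chi\phi\|+\|q_i\|_{\mathcal I}+2h\|\dot q_i^\circ\|\le\|\chi\phi\|+\kappa\tau\|d\|.$$
The bound (27) does not depend on the finite set of instants. Exhausting $\mathcal Q$ and using (20) and (21), we obtain
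$$\|\phi\|^2\le\gamma^2(\|\nu\|^2+\|\epsilon\|^2)+\kappa\tau\|d\|^2.$$
Together with (22) and (24), this gives
$$\|e_i\|\le\big(\gamma_i+\kappa(\sqrt\tau+M)\big)\|d\|\qquad\text{for every }i.$$
Choose $M$ small, $T_0$ large and then $\Lambda$ large, so that $\kappa(\sqrt\tau+M)\le\theta$. These choices determine $\sigma_0$ and do not depend on the network. Finally choose $h$ as in Step 2. ∎

Under the hypotheses of Theorem 2, the attainable level vectors therefore form an orthant up to the tolerance $\theta$. The corner of this orthant is computed by $N$ separate semidefinite programs. If $A$ is Hurwitz, the bound on the levels is automatic, and every node comes within $\theta$ of the centralized level.

## V. Illustrative Example

Consider a scalar plant with $B=1$ and a chain of $N$ nodes. Only node 1 has a sensor, with $C_1\ne0$. Consecutive nodes communicate in both directions, with $W_{kj}=1/\sigma$.

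First let $A\ge0$. Feasibility of (6) with $H=H_k$ requires $\gamma^{-2}H_k'H_k<\bar C'\bar C$. This condition is also sufficient, since $Y$ can be taken small. Hence
$$(\gamma_k^*)^2=C_1^{-2}+\sigma^2(k-1)/2.$$
This is a series resistance, as in estimation from relative measurements [20]. When $N$ is of order $\sigma^{-2}$, the levels stay bounded as $\sigma\to0$ but differ by amounts of order one along the chain. Theorem 2 covers this regime.

Now let $A=-1$. Every node has $\gamma_k^*=\gamma_c=(1+C_1^2)^{-1/2}$, while the zero estimate has level one.

**Theorem 3.** *Suppose a filter network on this chain, with $A=-1$, attains a common level $\gamma\le1$. Then*
$$\gamma^2\ge\Big(1+\frac8{\sigma^2}\Big)^{-1}.$$
*If the filters are linear, of any order and possibly time-varying, then*
$$\gamma^2\ge\Big(1+\frac8{\sigma^2(N-1)}\Big)^{-1}.$$

*Proof.* Take a run with $x_0=0$, $v=0$, $\epsilon=0$ and input $w\in\mathcal L_2$. Its estimates $\hat x_k^0$ satisfy $\|\hat x_k^0\|\le2\|w\|$. Choose numbers $\lambda_k$ with $\lambda_1=1$ and $\lambda_N=0$, and repeat the run with
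$$\epsilon_{kj}=(\lambda_k-\lambda_j)\hat x_j^0/\sigma.$$
If the outputs are $\lambda_k\hat x_k^0$, each node $k$ receives $\lambda_k$ times its former data. For linear filters these outputs therefore solve the loop equations. The same holds for arbitrary filters if every $\lambda_k$ is zero or one, because (3) forces zero output on zero data.

Node $N$ outputs zero, so
$$\|x\|^2\le\gamma^2\Big(1+\frac8{\sigma^2}\sum_{k<N}(\lambda_k-\lambda_{k+1})^2\Big)\|w\|^2.$$
The supremum of $\|x\|/\|w\|$ is one. For the first claim take $\lambda_k=0$ for $k>1$. For the second take $\lambda_k=(N-k)/(N-1)$. ∎

Thus Theorem 2 needs a restriction on the link noise, and it needs nonlinear filters. For fixed $\sigma\le\sigma_0$, nonlinear filters attain $\gamma_c+\theta$ on chains of every length. On the same chains, the best common level of linear filters tends to that of the zero estimate. The ratio between the two can be made arbitrarily large by the choice of $C_1$ and $\theta$.

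## VI. Conclusions

Under Assumption 1, a semidefinite program gives the best local $H_\infty$ guarantee over all admissible causal filter networks. With proportional link matrices and bounded optimal levels, all these guarantees can be approached together once the link noise is below a threshold that is uniform over networks with the same pooled sensor information.

These results describe limits of performance. The filters are designed centrally, share a clock and use unrestricted bandwidth, and the proof gives no explicit value of the threshold. The attainable levels above the threshold, with nonproportional link matrices, or under a bandwidth constraint remain to be determined.
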